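\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Converse to the Conditional Area Law for Shallow Neural Network States with Bounded Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Locally connected shallow neural network states obey the entanglement area law, but the area law alone does not give a small network. We show that a conditional form of the law does, provided the amplitudes are not too concentrated. For $N$ qubits on a graph of bounded degree, let $\gamma$ be the largest smoothed R\'enyi-0 entanglement left between two non-adjacent regions after all other sites are measured in the computational basis. A sum of $M$ local quasi-product states has $\gamma\le\log M$. Conversely, we prove that a state whose computational-basis probabilities are at most $2^{D-N}$ is approximated by $N^{O(\gamma+D+\log(2/\delta))}$ local quasi-product states, with error at most $\delta$ above the smoothing error. This is an approximate Hammersley--Clifford theorem for arbitrary Schmidt rank. As an application, two-label classifiers of uniformly distributed binary images have shallow locally connected ReLU networks of quasi-polynomial size, at every fixed mean-square error, if and only if $\gamma$ is polylogarithmic at every fixed smoothing error. Examples show that neither the conditioning nor the dependence on $D$ can be removed.
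\end{abstract}
\maketitle

\section{Introduction}

Entanglement bounds are most useful when they can be read in both directions. On a chain, a matrix product state has bounded entanglement, and a bound on a R\'enyi entropy of index below one gives back an efficient matrix product approximation \cite{VC}. The area law \cite{ECP} therefore tells us when that ansatz will work.

For neural network states \cite{CT}, the area law has been read in one direction. Deng, Li and Das Sarma proved it for short-range restricted Boltzmann machines \cite{Deng}. Jia, Wei, Wu, Guo and Guo \cite{Jia} extended it to \emph{local quasi-product states}, whose amplitudes are products of functions of small clusters (see also \cite{Glasser}), and to local deep Boltzmann machines. Following Zhang \cite{Zhang}, they also proposed the reverse reading: the entanglement of a function, such as an image classifier, should measure how hard it is to approximate, and area-law functions should have small networks.

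Taken literally, this is false. An arbitrary function of one row of a square lattice obeys the area law, so there are too many area-law functions \cite{GE,Huang}. Positive results have used other hypotheses. Huang \cite{Huang} obtains efficient networks from a rank bound exponentially stronger than the area law. Alexander, De La Vega, Razin and Cohen \cite{Alexander} give necessary and sufficient entanglement conditions for a tree tensor network. There the entanglement of a dyadic block is at most the logarithm of the width, which excludes even the two-dimensional cluster state at polynomial width. Yang, Soleimanifar, Bergamaschi and Preskill \cite{Yang} obtain networks from decaying conditional correlations.

In this work we prove a converse for sums of local quasi-product states. These states keep their area law after any set of sites has been measured, with an additive constant $\gamma$ at most the logarithm of the number of terms. Theorem~\ref{thm:main} shows that, on any graph of bounded degree, this property also suffices for functions with bounded amplitudes. For such functions, and up to an arbitrarily small constant change of the error, $\gamma$ determines the logarithm of the number of terms within a factor $O(\log N)$. The clusters of the approximating states are exactly the cliques of the given graph. No translation invariance, parent Hamiltonian or decay of correlations is assumed.

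Two special cases have a history. For Schmidt rank one, zero error and nowhere vanishing amplitudes, factorization over cliques is the Hammersley--Clifford theorem \cite{Besag}. Its proof divides amplitudes by one another, which is of no use for a sum of terms. For a graph without edges, the question concerns states with little entanglement across all cuts. These have been studied through the product test \cite{HM,BJW}, for special classes of matrix product states \cite{Florido}, and through the inverse theorem for the swap norm of Bhangale, Khot, Liu and Minzer \cite{BKLM}. The new difficulty here comes from the edges. Each term can itself carry entanglement proportional to the boundary, and its local factors must be recovered from a superposition in which it may have very little weight.

The paper is organized as follows. Section~\ref{sec:law} defines the conditional area law, states the converse and shows why its hypotheses are needed. Section~\ref{sec:proof} proves the inverse theorem on which it rests. Section~\ref{sec:image} treats image classification, and Sec.~\ref{sec:end} lists what remains open.

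\section{Conditional area law of local quasi-product states and its converse}
\label{sec:law}

\subsection{Notion of conditional area law}

Let $G$ be a graph on a set $V$ of $N\ge2$ sites, with all degrees at most $\Delta$. Write $\cN(i)$ for the neighbors of $i$, and $\cN[i]=\cN(i)\cup\{i\}$. Throughout, $C$ and $\kappa$ are positive constants that depend only on $\Delta$ and may change from line to line. The symbol $\log$ means $\log_2$.

We describe states by functions on $\{0,1\}^V$, with inner product $\langle g,h\rangle=\E_x\overline{g(x)}h(x)$ for uniform $x$. If $\|\psi\|=1$, the Born probabilities are $2^{-N}|\psi(x)|^2$. The bound $|\psi|^2\le2^D$ then says that their min-entropy is at least $N-D$.

A \emph{local quasi-product} is a function
\[
\Phi(x)=\prod_{\cC}\Phi_{\cC}(x_{\cC}),
\]
where $\cC$ runs over the nonempty cliques of $G$, of which there are at most $2^\Delta N$. It is \emph{unimodular} if all its factors have modulus one. The shallow local network states of Ref.~\cite{Jia} have this form when two sites are joined whenever they share a cluster. The \emph{width} $M_\varepsilon(\psi)$ is the least $M\ge1$ such that $\psi$ is within distance $\varepsilon$ of a sum of $M$ local quasi-products.

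A \emph{separation} is a partition $V=A\sqcup B\sqcup W$ with no edge between $A$ and $B$. For $w\in\{0,1\}^W$, the \emph{slice} $g_w$ is the matrix $g(x_A,x_B,w)$ with rows $x_A$ and columns $x_B$. It is the unnormalized state left when a measurement of $W$ gives $w$.

\begin{defn*}
Let $r\ge1$ be the least integer such that, for every separation, there is a function $g$ with $\|\psi-g\|\le\varepsilon$ and $\operatorname{rank}g_w\le r$ for all $w$. We put $\gamma_\varepsilon(\psi)=\log r$.
\end{defn*}

This number is the additive constant in an area law. Take any disjoint $A$ and $B$, and let $\mathrm{Area}(A,B)$ count the sites of $A$ adjacent to $B$. Moving those sites into $W$ gives a separation, and summing over their values multiplies the rank by at most $2^{\mathrm{Area}(A,B)}$. So after smoothing by $\varepsilon$ and measuring the complement of $A\cup B$, all R\'enyi entropies satisfy
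\begin{equation}\label{eq:law}
S_\alpha(A\,|\,w)\le\mathrm{Area}(A,B)+\gamma_\varepsilon(\psi).
\end{equation}
We call this the \emph{conditional area law}. The case $B=A^c$ is the usual one.

\begin{example}
The graph state of $G$ is a single unimodular quasi-product, so $\gamma_0=0$ and $D=0$. Any function of a sum $\sum_{\cC}h_{\cC}(x_{\cC})$ with bounded integer terms has $\gamma_0=O(\log N)$, because on a slice the row enters only through one integer of size $O(N)$.
\end{example}

\subsection{The converse}

\begin{thm}\label{thm:main}
Let $G$ have degree at most $\Delta$, and let $|\psi(x)|^2\le2^D$ for all $x$, where $D\ge0$. For all $\varepsilon\ge0$ and $0<\delta\le1$,
\begin{equation}\label{eq:main}
\gamma_\varepsilon(\psi)\le\log M_\varepsilon(\psi),\qquad
\log M_{\varepsilon+\delta}(\psi)\le C\Big(\gamma_\varepsilon(\psi)+D+\log\frac2\delta\Big)\log N .
\end{equation}
The approximation can be chosen as $\sum_jc_j\Phi_j$ with unimodular $\Phi_j$, and with $\log\sum_j|c_j|$ obeying the same upper bound.
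\end{thm}

The first inequality is the argument of Refs.~\cite{Deng,Jia}. The second rests on the following inverse theorem, proved in Sec.~\ref{sec:proof}.

\begin{thm}\label{thm:inv}
Let $G$ have degree at most $\Delta$, let $|f|\le1$ and $0<\delta\le1$, and put $r=2^{\gamma_\varepsilon(f)}$ and $s=\log(2r/\delta)$. If $\|\xi\|\le1$ and $|\langle\xi,f\rangle|\ge\varepsilon+\delta$, then there is a unimodular local quasi-product $\Phi$ with $|\langle\xi,\Phi\rangle|\ge N^{-Cs}$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a separation no clique meets both $A$ and $B$. Every slice of a quasi-product therefore has rank at most one, which gives the first inequality.

For the second, take $f$ and $s$ as in Theorem~\ref{thm:inv}, and put $\Lambda=N^{Cs}$ with the constant of that theorem. Let $\mathcal K$ be $\Lambda$ times the convex hull of the unimodular quasi-products. It is compact and invariant under multiplication by phases. Let $g$ be its closest point to $f$.

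Suppose $\|f-g\|>\varepsilon+\delta$, and put $\xi=(f-g)/\|f-g\|$. The closest-point property gives
\[
\operatorname{Re}\langle\xi,f\rangle=\|f-g\|+\operatorname{Re}\langle\xi,g\rangle=\|f-g\|+\Lambda\max_\Phi|\langle\xi,\Phi\rangle| .
\]
Theorem~\ref{thm:inv} applies, so the right side exceeds $1$. This contradicts $\|f\|\le1$, and hence $\|f-g\|\le\varepsilon+\delta$.

Now use Maurey's sampling argument \cite{Barron}. Write $g=\Lambda\,\E\Phi$ for a random unimodular $\Phi$. The mean of $M$ independent copies of $\Lambda\Phi$ has expected squared distance at most $\Lambda^2/M$ from $g$. Thus $\lceil\Lambda^2/\delta^2\rceil$ terms approximate $f$ within $\varepsilon+2\delta$. Apply this to $f=2^{-D/2}\psi$, with $\varepsilon$ and $\delta$ replaced by $2^{-D/2}\varepsilon$ and $2^{-D/2}\delta/2$.
\end{proof}

Both hypotheses can be stated with ordinary entropies.

\begin{cor}
Let $G$ have degree at most $\Delta$, and let $\|\psi\|=1$. Suppose that the Born distribution has Shannon entropy at least $N-D_1$. Suppose also that, for every separation, the von Neumann entropy of $A$ after measuring $W$, averaged over the outcomes, is at most $\gamma$. Then for $0<\delta\le1$,
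\[
\log M_\delta(\psi)\le C\delta^{-2}(\gamma+D_1+1)\log N .
\]
\end{cor}

\begin{proof}
The eigenvalues of a density matrix after the $r$ largest are at most $1/(r+1)$, so their sum is at most its entropy divided by $\log(r+1)$. Taking $r=\lfloor2^{64\gamma/\delta^2}\rfloor$ gives $\gamma_{\delta/8}(\psi)\le64\gamma/\delta^2$.

Next, $\E|\psi|^2\log|\psi|^2\le D_1$ and $t\log t\ge-1$. The set where $|\psi|^2>2^D$ thus has Born weight at most $(D_1+1)/D$. Take $D=64(D_1+1)/\delta^2$ and set $\psi$ to zero there. This moves $\psi$ by at most $\delta/8$. Apply Theorem~\ref{thm:main} to the result, with both error parameters equal to $\delta/4$.
\end{proof}

\subsection{Limits of the converse}

The next three examples show that the conditioning is needed, that $D$ cannot be dropped, and that the factor $\log N$ cannot be dropped from the bound on the coefficients.

\begin{example}\label{ex:row}
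On the $L\times L$ grid, every function of the first row $R$ obeys $S_0(A)\le\mathrm{Area}(A,A^c)$, as in Ref.~\cite{GE}. Indeed, $S_0(A)\le\min(|R\cap A|,|R\setminus A|)$. If no column lies inside $A$, the area is at least $|R\cap A|$. If no column lies outside $A$, it is at least $|R\setminus A|$. Otherwise every row contains a boundary site.

For even $L\ge4$, take the function $(-1)^{\sum_{k<L/2}x_{1,k}x_{1,L+1-k}}$, which has $D=0$. Let $A$ and $B$ be the first and the last $L/2-1$ sites of $R$. Every slice is a Hadamard matrix, so $M_{1/2}\ge\frac34\,2^{L/2-1}$.
\end{example}

\begin{example}\label{ex:frozen}
Markov fields with hard constraints need not factorize \cite{Moussouris}, and here the failure can be exponential. Put two qubits on each point of the $L\times L$ grid. Join two qubits if they sit on the same point or on neighboring points. Let $\mathcal Z$ consist of the $n=2^L$ configurations in which the point $(i,j)$ holds $(a_i,a_j)$, for some $a\in\{0,1\}^L$.

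Two members of $\mathcal Z$ differ on a connected union of rows and columns. Within one slice of a separation, each pair therefore differs only in $A$ or only in $B$. A third member cannot differ from the first in the other region, so the same region serves for all pairs. Every state supported on $\mathcal Z$ thus has $\gamma_0=0$.

Consider the $2^n$ normalized states with amplitudes $\pm\mathrm{const}$ on $\mathcal Z$. An approximation within $1/2$ has a real part of the correct sign on at least $3n/4$ points. For a sum of $M$ quasi-products, these real parts are $n$ polynomials of degree $d=O(N)$ in $p=O(MN)$ real parameters. After a small perturbation none of them vanishes. If $p\le n$, Warren's theorem \cite{Warren} allows at most $(4edn/p)^p=2^{O(MNL)}$ sign patterns. Each pattern serves at most $2^{0.82n}$ states. Hence some state with $\gamma_0=0$ has $M_{1/2}=\Omega(2^L/L^3)$.
\end{example}

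\begin{example}\label{ex:det}
In any $G$, choose an independent set of $m^2$ sites, with $m=\lfloor\sqrt{N/(\Delta+1)}\rfloor$, and index it as a matrix. Put $h=\det\big((-1)^{x_{ab}}\big)/\sqrt{m!}$, so that $\|h\|=1$. The Laplace expansion of the determinant of a sum bounds the rank of every slice by $\binom{2m}m$. Bonami's inequality \cite{OD} gives $\E h^4\le9^m$. Hence $\psi=h\one[|h|\le10\cdot3^m]$ is within $1/10$ of $h$, and has $D=O(m)$ and $\gamma_{1/10}\le2m$.

Once the other sites are fixed, a quasi-product is a multiple of $\prod_{ab}(\alpha_{ab}+\beta_{ab}(-1)^{x_{ab}})$ with $|\alpha_{ab}|^2+|\beta_{ab}|^2=1$. The overlap of this product with $h$ has modulus $\prod|\alpha_{ab}|\,|\det(\beta_{ab}/\alpha_{ab})|/\sqrt{m!}$. By Hadamard's inequality it is at most $1/\sqrt{m!}$, and by continuity this also holds if some $\alpha_{ab}=0$. So any $\sum_jc_j\Phi_j$ with $\|\Phi_j\|=1$ that lies within $1/2$ of $\psi$ has $\sum_j|c_j|\ge\frac25\sqrt{m!}=N^{\Omega(m)}$. This matches Theorem~\ref{thm:main}.
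\end{example}

\section{Recovering a quasi-product state from conditional entanglement}
\label{sec:proof}

We now prove Theorem~\ref{thm:inv}. We first measure a random set of sites and attach a phase to each unmeasured site whose neighbors were all measured. We then show that these phases are essentially determined by the values of the neighbors. Finally, we view them as a gauge field on the cube, show that its flux is small, and integrate it to a quasi-product.

The passage from random restrictions to a global statement through an agreement test and hypercontractivity follows the pattern of Refs.~\cite{DG,IKW,BKLM}. Here the label of a site also depends on its neighbors, and the labels have to be integrated.

\subsection{A common product center}

For states $\rho,\sigma$ of $k$ qubits, put $K(\rho,\sigma)=\E_A\Tr(\rho_A\sigma_A)$, where $A$ is a uniformly random subset. This is the acceptance probability of the product test \cite{HM}. For a product vector $c=\bigotimes_ic_i$ with unit factors, put
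\[
n_i=1-|c_i\rangle\langle c_i|,\qquad T_\beta(c)=\bigotimes_i(1-\beta n_i).
\]
We need a statement about two states at once. Its proof uses the familiar idea that measuring some sites decouples the others \cite{BH}.

\begin{lem}\label{lem:center}
There is an absolute constant $C_0$ such that
\[
\Omega:=\max_c\,\Tr\big(\rho T_{1/10}(c)\big)\Tr\big(\sigma T_{1/10}(c)\big)\ge K(\rho,\sigma)^{C_0}.
\]
\end{lem}

\begin{proof}
Let $F$ swap two qubits, and put $P=(1+F)/2$, $J=(3+F)/4$ and $Y=(5-F)/4$. They equal $1$ on the symmetric subspace, and $0$, $1/2$ and $3/2$ on the singlet. For a rank-one projector $n$,
\begin{equation}\label{eq:two}
(7/6)^n\otimes(1/2)^n\le Y,\qquad J\le(9/10)^n\otimes(7/6)^n .
\end{equation}
Use the eigenbasis of $n$. On $|00\rangle$ and $|11\rangle$ both inequalities are clear. On the span of $|10\rangle$ and $|01\rangle$, the two differences have diagonals $(\frac1{12},\frac34)$ and $(\frac3{20},\frac5{12})$ and off-diagonal entries $-\frac14$, so they are positive semidefinite.

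For a state $\chi$, write $Y(\chi)=\Tr[(\chi\otimes\chi)Y^{\otimes k}]$ and $J(\rho,\chi)=\Tr[(\rho\otimes\chi)J^{\otimes k}]$. Let $c_i$ be a top eigenvector of the marginal $\chi_i$, and put $\hat n=\sum_in_i$. Since $\langle n_i\rangle_\chi\le1-\Tr\chi_i^2$, Jensen's inequality gives $Y(\chi)\ge(3/2)^{\langle\hat n\rangle/2}$ and then $\langle2^{-\hat n}\rangle_\chi\ge Y(\chi)^{-4}$. By tensor powers of \eqref{eq:two}, $\langle(7/6)^{\hat n}\rangle_\chi\le Y(\chi)^5$ and $J(\rho,\chi)J(\sigma,\chi)\le\Omega\,Y(\chi)^{10}$. The left side of the last inequality lies in $[0,1]$, so
\begin{equation}\label{eq:JJ}
J(\rho,\chi)J(\sigma,\chi)\le\Omega^{1/10}\,Y(\chi).
\end{equation}

We next construct a positive measure on states $\chi$. Take copies $1,\dots,4$ of $\sigma$, and mark each site independently and uniformly by $a$, $b$ or $o$. On copies $1,2$, apply $P$ at the $a$-sites and trace those sites out. On copies $3,4$, apply $P$ at the $b$-sites and trace out everything except the $a$-sites. What remains is an operator on two copies of the $k$ qubits. The first is assembled from copies $1,3$, and the second from copies $2,4$. Since $P=3\int|\phi\rangle\langle\phi|^{\otimes2}d\phi$, its average over the marks equals $\int\chi\otimes\chi\,d\mu(\chi)$ for a finite positive measure $\mu$. Then
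\[
\int Y(\chi)\,d\mu=\Tr\Big[\sigma^{\otimes4}\Big(\tfrac13(P_{12}Y_{34}+Y_{12}P_{34}+Y_{12})\Big)^{\otimes k}\Big]\le1,
\]
because the one-site operator has eigenvalues $1,1,\frac56,\frac12$.

Add a copy $0$ of $\rho$ and a copy $5$ of $\sigma$, and put $R=\rho\otimes\sigma^{\otimes5}$. Integrating \eqref{eq:JJ} gives
\begin{equation}\label{eq:O}
\Tr(R\,O^{\otimes k})\le\Omega^{1/10},\qquad O=\tfrac13\big[P_{12}J_{03}J_{45}+(P_{34}+1)J_{01}J_{25}\big].
\end{equation}
Let $\Pi$ project the six copies of one site onto their symmetric subspace, and put $\hat m=\sum_i(1-\Pi_i)$. The operator $O$ is Hermitian, is at least $1/12$, and satisfies $O\Pi=\Pi$. Hence $O^{\otimes k}\ge12^{-\hat m}$.

The operator $X=P_{01}P_{02}\cdots P_{05}$ satisfies $X\Pi=\Pi X=\Pi$. A vector whose norm it preserves is fixed by every transposition $(0\,j)$, and so is symmetric. Thus $\|X(1-\Pi)\|\le\nu$ for an absolute constant $\nu\in[\frac1{12},1)$. Decomposing into joint eigenspaces of the $\Pi_i$ gives $|\Tr(RX^{\otimes k})|\le\Tr(R\,\nu^{\hat m})$.

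On the other hand, let $\Sigma=\E_A\,\sigma_A\otimes1_{A^c}\ge0$. Tracing out the five copies of $\sigma$ one at a time gives
\[
\Tr(RX^{\otimes k})=\Tr(\rho\Sigma^5)\ge(\Tr\rho\Sigma)^5=K(\rho,\sigma)^5 .
\]
With $p=\log12/\log(1/\nu)\ge1$, Jensen's inequality yields $\Tr(R\,12^{-\hat m})\ge K(\rho,\sigma)^{5p}$. Now \eqref{eq:O} gives the claim with $C_0=50p$.
\end{proof}

\begin{lem}\label{lem:move}
Let $0<\beta\le1/2$ and $d_i^2=1-|\langle c_i,c_i'\rangle|^2$. Then $T_\beta(c)\le e^{\sum_id_i^2}\,T_{\beta/2}(c')$.
\end{lem}

\begin{proof}
Since $\|n_i-n_i'\|=d_i$, we have $n_i'\le2n_i+2d_i^2$. Therefore $1-\beta n_i\le1-\frac\beta2n_i'+\beta d_i^2\le e^{d_i^2}(1-\frac\beta2n_i')$. Take the tensor product.
\end{proof}

We identify a phase $u$, with $|u|=1$, with the vector $(|0\rangle+u|1\rangle)/\sqrt2$. For two phases, $d^2=|u-u'|^2/4$. The corresponding factor of $T_\beta$ is
\begin{equation}\label{eq:t}
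t(u)=\begin{pmatrix}1-b&b\bar u\\ bu&1-b\end{pmatrix},\qquad b=\beta/2 .
\end{equation}
It flips a bit with probability $b$, and attaches the factor $u$ to $0\to1$ and $\bar u$ to $1\to0$.

\subsection{Local phases on random restrictions}

From now on $f,\xi,r,s$ are as in Theorem~\ref{thm:inv}. Note that $s\ge1$.

A \emph{restriction} is a string $Q\in\{0,1,*\}^V$. A random restriction is obtained from a uniform $x$ by starring a uniformly random set $U$ of sites. Let $I(U)$ be the set of starred sites with no starred neighbor. We write $g_Q$ for the restriction of a function $g$ to the subcube $Q$, again with the uniform inner product. Thus $\langle g,h\rangle=\E_Q\langle g_Q,h_Q\rangle$.

A \emph{slot} is a pair $\ell=(i,a)$ with $i\in V$ and $a\in\{0,1\}^{\cN(i)}$. We write $\ell\in Q$ if $Q_i=*$ and $Q_{\cN(i)}=a$. The slots of $Q$ correspond to the sites of $I(U)$. Given phases $u_\ell$ for these slots, $T_\beta(u)$ acts on the sites of $I(U)$, and as the identity on the other starred sites.

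\begin{lem}\label{lem:phases}
There are a set $\cG$ of restrictions, of probability at least $e^{-Cs}$, and phases $u^Q_\ell$ for $\ell\in Q$, such that
\[
\langle g_Q,T_{1/20}(u^Q)g_Q\rangle\ge e^{-Cs}\qquad\text{for all }Q\in\cG\text{ and }g\in\{f,\xi\}.
\]
\end{lem}

\begin{proof}
Let $A$ be a uniformly random subset of $I(U)$. Then $(A,U\setminus A,V\setminus U)$ is a separation. If $\varepsilon_{Q,A}$ is the distance from $f_Q$ to the functions of rank at most $r$ across this cut, then $\E\varepsilon_{Q,A}^2\le\varepsilon^2$.

Consider $Q$ with $\|\xi_Q\|\ge\delta/4$. Let $\rho$ be the normalized reduced state of $\xi_Q$ on $I(U)$, and let $\sigma$ be the unnormalized reduced state of $f_Q$. Its trace is at most one. Let $\Pi$ project onto the eigenvalues of $\sigma_A$ that are at least $\theta=\delta^2/(16r)$. Then
\[
\|(1-\Pi)f_Q\|^2\le\varepsilon_{Q,A}^2+r\theta,\qquad\|\Pi\xi_Q\|^2\le\|\xi_Q\|^2\Tr(\rho_A\sigma_A)/\theta .
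\]
Consequently
\[
|\langle\xi_Q,f_Q\rangle|\le\|\xi_Q\|\Big(\varepsilon_{Q,A}+\frac\delta4+\sqrt{\Tr(\rho_A\sigma_A)/\theta}\Big).
\]
The remaining restrictions contribute at most $\delta/4$ to $|\langle\xi,f\rangle|$. Averaging and using Cauchy--Schwarz, we get
\[
\E_Q\,\one[\|\xi_Q\|\ge\delta/4]\,K(\rho,\sigma)\ge\theta\delta^2/4=:2\eta .
\]
Let $\cG$ be the set of $Q$ with $\|\xi_Q\|\ge\delta/4$ and $K(\rho,\sigma)\ge\eta$. Since $K\le1$, its probability is at least $\eta\ge e^{-Cs}$. On $\cG$ we also have $\Tr\sigma\ge\eta$. Lemma~\ref{lem:center}, applied to $\rho$ and $\sigma/\Tr\sigma$, gives a product vector $c$ with $\langle g_Q,T_{1/10}(c)g_Q\rangle\ge e^{-Cs}$ for both $g=f$ and $g=\xi$.

Write $c_i=p_i|0\rangle+q_iu_i|1\rangle$ up to a phase, with $p_i,q_i\ge0$ and $|u_i|=1$. Put $d_i^2=1-(p_i+q_i)^2/2$, which is the quantity in Lemma~\ref{lem:move} for $c_i$ and the phase $u_i$. Because $|f|\le1$, taking absolute values of all matrix entries gives
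\[
e^{-Cs}\le\langle f_Q,T_{1/10}(c)f_Q\rangle\le\prod_i(1-d_i^2/10).
\]
So $\sum_id_i^2\le Cs$, and Lemma~\ref{lem:move} replaces $c$ by the phases $u_i$.
\end{proof}

\subsection{Agreement of the local phases}

So far $u^Q_\ell$ may depend on all of $Q$. A \emph{table} $z$ assigns one phase $z_\ell$ to each slot, independently of $Q$. For a fixed $U$, the subcubes with star set $U$ partition $\{0,1\}^V$. Let $T_\beta(z)$ act on each of them, and average the resulting operator over $U$. We obtain a positive semidefinite operator $\mathsf T^z_\beta$ with
\[
\langle g,\mathsf T^z_\beta g\rangle=\E_Q\langle g_Q,T_\beta(z)g_Q\rangle .
\]

\begin{lem}\label{lem:table}
There is a table $z$ with $\langle g,\mathsf T^z_{1/40}g\rangle\ge e^{-Cs}$ for both $g=f$ and $g=\xi$.
\end{lem}

\begin{proof}
Set $u^Q_\ell=1$ for $Q\notin\cG$. Define the disagreement of two restrictions by
\[
\mathrm{dis}(Q,Q')=\sum_{\ell\in Q\cap Q'}|u^Q_\ell-u^{Q'}_\ell|^2,
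\]
where the sum is over their common slots. Let $\pi$ be the symmetric law of a pair $(Q,Q')$ obtained from one uniform $x$ and two independent star sets $U,U'$.

\emph{Step 1: Neighboring restrictions often agree.} Let $\mathsf T_U$ act on a subcube $Q$ with star set $U$ as $\one_\cG(Q)\,T_{1/20}(u^Q)$, and put $\mathsf T=\E_U\mathsf T_U$. By Lemma~\ref{lem:phases} and Cauchy--Schwarz, $\langle f,\mathsf T^2f\rangle\ge\langle f,\mathsf Tf\rangle^2\ge e^{-Cs}$. Expand
\[
\langle f,\mathsf T_U\mathsf T_{U'}f\rangle=2^{-N}\sum_{y,x,y'}\overline{f(y)}\,\mathsf T_U(y,x)\,\mathsf T_{U'}(x,y')\,f(y').
\]
The restrictions $Q,Q'$ through $x$ do not depend on $x_i$ for $i\in I(U)\cap I(U')$. These sites correspond exactly to the common slots. Summing over these $x_i$ first produces a factor $t(u)t(u')$ at each of them. By \eqref{eq:t}, each row of this matrix has absolute sum at most
\[
(1-b)^2+b^2+b(1-b)|u+u'|\le1-b(1-b)|u-u'|^2/4 .
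\]
Now take absolute values, use $|f|\le1$, and sum over $y$ and $y'$. The other sites contribute factors $1$. We obtain
\[
\E_\pi\,\one_\cG(Q)\one_\cG(Q')\,e^{-\kappa\,\mathrm{dis}(Q,Q')}\ge e^{-Cs}.
\]
So, for a suitable constant, the symmetric event
\[
\mathcal E=\{Q,Q'\in\cG,\ \mathrm{dis}(Q,Q')\le Cs\}
\]
has $\pi(\mathcal E)\ge e^{-Cs}$.

\emph{Step 2: A tilted random walk.} Let $\mathbb P$ be the law of the stationary reversible Markov chain $Q^0,\dots,Q^5$ whose consecutive pairs have law $\pi$. Under $\mathbb P$ the sites evolve independently. Each keeps its symbol with probability $1/2$ in one step, and reaches any given symbol with probability at least $1/8$ in two steps.

Let $\tP$, with expectation $\tE$, be the law of the stationary reversible chain whose consecutive pairs have law $\pi(\cdot\,|\,\mathcal E)$. Such walks appear in entropy proofs of Sidorenko-type inequalities \cite{Szegedy}. By the chain rule,
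\[
\mathrm{KL}(\tP\|\mathbb P)\le5\ln\frac1{\pi(\mathcal E)}\le Cs .
\]

We use this through one estimate. Let $\mathcal F$ be generated by $Q^0$, or by $Q^0$ and $Q^k$. For each slot $\ell=(i,a)$, let $w_\ell\in[0,4]$ be $\mathcal F$-measurable, and let $E_\ell$ be an event determined by the trajectories of the sites in $\cN[i]$. Suppose $\mathbb P(E_\ell\,|\,\mathcal F)\ge q$ whenever $w_\ell>0$. Then
\begin{equation}\label{eq:ent}
\frac q2\,\tE\sum_\ell w_\ell\le\tE\sum_\ell w_\ell\one_{E_\ell}+Cs .
\end{equation}
To prove it, split the slots into at most $C$ classes, within each of which the sets $\cN[i]$ are disjoint. Under $\mathbb P$ the events of one class are independent given $\mathcal F$. Also $\E[e^{-w_\ell\one_{E_\ell}/4}\,|\,\mathcal F]\le e^{-qw_\ell/8}$. So the sum $Z=\sum_\ell(qw_\ell/8-w_\ell\one_{E_\ell}/4)$ over one class has $\E e^Z\le1$. The entropy inequality $\tE Z\le\mathrm{KL}(\tP\|\mathbb P)+\ln\E e^Z$, summed over the classes, gives \eqref{eq:ent}.

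First apply \eqref{eq:ent} with $k\in\{2,5\}$, taking for $w_\ell$ the terms of $\mathrm{dis}(Q^0,Q^k)$, and zero for other slots. Let $E_\ell$ say that all sites of $\cN[i]$ keep their symbols up to time $k$. We may take $q=2^{-k(\Delta+1)}$. If $w_\ell>0$ and $E_\ell$ holds, the slot belongs to all the intermediate restrictions. By Cauchy--Schwarz,
\[
\sum_\ell w_\ell\one_{E_\ell}\le k\sum_{j<k}\mathrm{dis}(Q^j,Q^{j+1}),
\]
which is at most $Cs$ almost surely under $\tP$. Hence
\begin{equation}\label{eq:far}
\tE\,\mathrm{dis}(Q^0,Q^k)\le Cs\qquad(k=2,5).
\end{equation}

Next put $q=8^{-(\Delta+1)}$ and $p_\ell(Q)=\tP(\ell\in Q^2\,|\,Q^0=Q)$, for $Q$ in the support of the tilted chain. Call $\ell$ \emph{rare} at $Q$ if $p_\ell(Q)<q/4$. Apply \eqref{eq:ent} with $\mathcal F$ generated by $Q^0$, with $w_\ell$ the indicator that $\ell$ is rare at $Q^0$, and with $E_\ell=\{\ell\in Q^2\}$. The first term on the right is at most $\frac q4\tE\sum_\ell w_\ell$. Therefore
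\begin{equation}\label{eq:rare}
\tE\,\#\{\ell:\ell\text{ is rare at }Q^0\}\le Cs .
\end{equation}

\emph{Step 3: Each restriction proposes a value for every slot.} Define a complex vector $\tau(Q)$, indexed by all slots, by
\[
\tau_\ell(Q)=\tE\big[u^{Q^2}_\ell\,\big|\,Q^0=Q,\ \ell\in Q^2\big],
\]
and by $0$ if $p_\ell(Q)=0$. Its entries have modulus at most one. For $\ell\in Q^0$, Jensen's inequality gives
\[
p_\ell(Q^0)\,|u^{Q^0}_\ell-\tau_\ell(Q^0)|^2\le\tE\big[\one_{\ell\in Q^2}\,|u^{Q^0}_\ell-u^{Q^2}_\ell|^2\,\big|\,Q^0\big].
\]
Given $(Q^2,Q^3)$, reversibility and the Markov property make $Q^0$ and $Q^5$ independent two-step samples from $Q^2$ and $Q^3$. So in the same way
\[
p_\ell(Q^2)p_\ell(Q^3)\,|\tau_\ell(Q^2)-\tau_\ell(Q^3)|^2\le\tE\big[\one_{\ell\in Q^0\cap Q^5}\,|u^{Q^0}_\ell-u^{Q^5}_\ell|^2\,\big|\,Q^2,Q^3\big].
\]
Sum these bounds over the slots that are not rare, using \eqref{eq:far}. Each rare slot contributes at most $4$, and \eqref{eq:rare} counts them. With $|\cdot|$ the Euclidean norm, we get
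\[
\tE\sum_{\ell\in Q^0}|u^{Q^0}_\ell-\tau_\ell(Q^0)|^2\le Cs,\qquad\tE\,|\tau(Q^2)-\tau(Q^3)|^2\le Cs .
\]
By Markov's inequality there is a set $\cG'\subseteq\cG$ on which
\begin{equation}\label{eq:own}
\sum_{\ell\in Q}|u^Q_\ell-\tau_\ell(Q)|^2\le Cs,
\end{equation}
such that, with probability at least $1/2$ under $\pi(\cdot\,|\,\mathcal E)$, both restrictions lie in $\cG'$ and $|\tau(Q)-\tau(Q')|^2\le Cs$. Consequently
\begin{equation}\label{eq:kernel}
\E_\pi\,\one_{\cG'}(Q)\one_{\cG'}(Q')\,e^{-|\tau(Q)-\tau(Q')|^2}\ge e^{-Cs}.
\end{equation}

\emph{Step 4: Many restrictions propose nearly the same values.} For a function $v\ge0$ of restrictions, let $(\mathsf Rv)(x)$ be its average over the restrictions through $x$. Then $\E_\pi v(Q)v(Q')=\langle v,\mathsf R^*\mathsf Rv\rangle$. The operator $\mathsf R\mathsf R^*$ resamples each bit with probability $1/2$. Bonami's hypercontractive inequality \cite{OD} says that $\langle h,\mathsf R\mathsf R^*h\rangle\le\|h\|_{3/2}^2$ for real $h$. Since $\mathsf R$ contracts every $L^p$ norm,
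\begin{equation}\label{eq:hyper}
\E_\pi v(Q)v(Q')\le\|v\|_2\,\|\mathsf Rv\|_{3/2}\le\|v\|_2\|v\|_{3/2}\le\|v\|_2^{5/3}\|v\|_1^{1/3}.
\end{equation}

For $\zeta$ in the Euclidean space containing the vectors $\tau(Q)$, put $v_\zeta(Q)=\omega\,\one_{\cG'}(Q)\,e^{-2|\tau(Q)-\zeta|^2}$. Choose the normalization $\omega$ so that $\int v_\zeta(Q)v_\zeta(Q')\,d\zeta$ is the integrand in \eqref{eq:kernel}. Then $\int\|v_\zeta\|_2^2\,d\zeta\le1$. Integrating \eqref{eq:hyper} and using H\"older's inequality gives $\int\|v_\zeta\|_1^2\,d\zeta\ge e^{-Cs}$. In other words, \eqref{eq:kernel} also holds for independent $Q$ and $Q'$.

We can therefore fix $Q^*$ such that, with probability at least $e^{-Cs}$, a random $Q$ lies in $\cG'$ and has $|\tau(Q)-\tau(Q^*)|^2\le Cs$. Let $z_\ell$ be a phase nearest to $\tau_\ell(Q^*)$. Any phase $u$ satisfies $|u-z_\ell|\le2|u-\tau_\ell(Q^*)|$. By \eqref{eq:own}, these restrictions have $\sum_{\ell\in Q}|u^Q_\ell-z_\ell|^2\le Cs$. Lemmas~\ref{lem:move} and \ref{lem:phases} show that each has $\langle g_Q,T_{1/40}(z)g_Q\rangle\ge e^{-Cs}$. All other restrictions contribute nonnegatively.
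\end{proof}

\subsection{Flux of the table and construction of the state}

Identify a configuration with the set $S$ of its ones. For $i\notin S$, write $z_i(S)$ for the entry of the table at site $i$ and the pattern of $S$ on $\cN(i)$. We would like $z_i(S)$ to be the ratio $\Phi(S\cup i)/\Phi(S)$ for a quasi-product $\Phi$. The obstruction is the holonomy around a square of the cube. For an edge $e=\{i,j\}$ and $S$ disjoint from $e$, put
\[
H_e(S)=\frac{z_i(S)\,z_j(S\cup i)}{z_j(S)\,z_i(S\cup j)},\qquad\varphi_e=\max_S|H_e(S)-1| .
\]
The value $H_e(S)$ depends only on the part of $S$ in $\cN[e]=\cN[i]\cup\cN[j]$.

\begin{lem}\label{lem:flux}
The table of Lemma~\ref{lem:table} satisfies $\sum_e\varphi_e^2\le Cs$.
\end{lem}

\begin{proof}
Put $\mathsf T=\mathsf T^z_{1/40}$, so that $\langle f,\mathsf T^2f\rangle\ge e^{-Cs}$. By \eqref{eq:t},
\[
\langle f,\mathsf T^2f\rangle=\E\big[\overline{f(x^2)}\,f(x^0)\,\Theta\big]
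\]
for the following process. Choose $x^0$ and two star sets $U^1,U^2$ uniformly. Give every site an independent coin for each of two steps, with success probability $1/80$. At step $k$, flip the sites of $I(U^k)$ whose coins succeed, obtaining $x^k$. The phase $\Theta$ is the product of the table entries, or their conjugates, attached to all the flips.

Split the edges into at most $C$ classes, within each of which the sets $\cN[e]$ are disjoint, and fix a class. For $e=\{i,j\}$ in it, choose $S_e$ attaining $\varphi_e$. Let $E_e$ be the event that all of the following hold:
\begin{enumerate}
\item[(i)] $x^0$ agrees with $S_e$ on $\cN[e]$;
\item[(ii)] $(U^1\cap\cN[e],\,U^2\cap\cN[e])$ is $(\{i\},\{j\})$ or $(\{j\},\{i\})$;
\item[(iii)] the four coins of $i$ and $j$ succeed.
\end{enumerate}
These events are independent, and each has probability at least $\kappa$.

On $E_e$, exchange the two alternatives in (ii). This preserves the probability of the outcome and reverses the order in which $i$ and $j$ flip. No other site of $\cN[e]$ is starred, and no site outside $\cN[e]$ is adjacent to $i$ or $j$. So all other flips and their phases are unchanged, as are $x^0$ and $x^2$. The phase $\Theta$ is multiplied by $H_e(S_e)^{\pm1}$.

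The exchanges for different edges commute and preserve all the events. Averaging over them, and using $|f|\le1$ and $|1+H_e(S_e)|/2\le1-\varphi_e^2/8$, we find
\[
e^{-Cs}\le\E\prod_{e:\,E_e\text{ holds}}\frac{|1+H_e(S_e)|}2\le\exp\Big(-\kappa\sum_e\varphi_e^2\Big).
\]
Take logarithms and sum over the classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
We use M\"obius inversion, as in the Hammersley--Clifford theorem. For any set $\cC\subseteq V$ and $i\in\cC$, put
\[
m_i(\cC)=\prod_{S\subseteq\cC\setminus i}z_i(S)^{(-1)^{|\cC|-1-|S|}},\qquad\text{so that}\qquad z_i(S)=\prod_{i\in\cC\subseteq S\cup i}m_i(\cC).
\]
Since $z_i$ depends only on $\cN(i)$, we have $m_i(\cC)=1$ unless $\cC\subseteq\cN[i]$. If $\cC\subseteq\cN[i]$ contains $i$ and another site $j$, then $e=\{i,j\}$ is an edge. In that case $m_j(\cC)/m_i(\cC)$ is a product of factors $H_e(S)^{\pm1}$ over $S\subseteq\cC\setminus e$. Hence
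\begin{equation}\label{eq:mob}
|m_i(\cC)-m_j(\cC)|\le2^\Delta\varphi_{\{i,j\}} .
\end{equation}

For each nonempty clique $\cC$, choose one $j\in\cC$ and put $\lambda_\cC=m_j(\cC)$. For all other sets put $\lambda_\cC=1$. A nonempty set that is not a clique has a member $j$ with $\cC\not\subseteq\cN[j]$. So for every nonempty $\cC$ we have $\lambda_\cC=m_j(\cC)$ for some $j\in\cC$. Define a unimodular quasi-product $\Phi$ and a table $z'$ by
\[
\Phi(S)=\prod_{\cC\subseteq S}\lambda_\cC,\qquad z'_i(S)=\frac{\Phi(S\cup i)}{\Phi(S)}=\prod_{i\in\cC\subseteq S\cup i}\lambda_\cC .
\]
Only the sets $\cC\subseteq\cN[i]$ contribute to $z_i$ and $z_i'$. By \eqref{eq:mob}, $|z_i(S)-z'_i(S)|\le4^\Delta\sum_{e\ni i}\varphi_e$. Lemma~\ref{lem:flux} gives $\sum_\ell|z_\ell-z'_\ell|^2\le Cs$. Applying Lemma~\ref{lem:move} on every subcube, we conclude from Lemma~\ref{lem:table} that
\[
\langle\xi,\mathsf T^{z'}_{1/80}\xi\rangle\ge e^{-Cs}.
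\]

A flip $S\to S\cup i$ multiplies $\Phi$ by exactly $z_i'(S)$. Therefore $\mathsf T^{z'}_{1/80}=\Phi\,\mathsf T^1_{1/80}\,\overline\Phi$, where $1$ is the constant table and $\Phi$ acts by multiplication. The operator $\mathsf T^1_{1/80}$ is diagonal in the orthonormal basis $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, with eigenvalues $\E_U(79/80)^{|S\cap I(U)|}$.

Every $S$ contains at least $|S|/(\Delta^2+1)$ sites with disjoint closed neighborhoods. These lie in $I(U)$ independently, each with probability at least $2^{-\Delta-1}$. So the eigenvalue is at most $e^{-\kappa|S|}$, and
\[
\sum_Se^{-\kappa|S|}\,|\langle\Phi\chi_S,\xi\rangle|^2\ge e^{-Cs}.
\]
For a large enough constant $C'$, Parseval's identity shows that the sets with $|S|>C's$ contribute at most half of the right side. There are at most $(N+1)^{C's}$ other sets. One of them has $|\langle\Phi\chi_S,\xi\rangle|\ge N^{-Cs}$. Finally, $\Phi\chi_S$ is a unimodular quasi-product, because single sites are cliques.
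\end{proof}

\section{Which image classifiers have shallow local networks}
\label{sec:image}

Let the sites be the pixels of a binary image, and join two pixels when they lie in a common patch of a fixed size. A two-label problem with target set $\mathcal T$ has the classifier $f=2\cdot\one_{\mathcal T}-1$. Its slices differ in rank by at most one from those of the target function used in Refs.~\cite{Zhang,Jia}. Since $|f|=1$, we have $D=0$. We measure the error under the uniform distribution on images.

A \emph{shallow local network} computes
\[
g(x)=\sum_{j=1}^Mb_j\,\mathrm{ReLU}\Big(\sum_\cC h_{j\cC}(x_\cC)\Big),
\]
where the $b_j$ are real and the $h_{j\cC}$ are real functions on the cliques. It extracts features from patches, pools them into one hidden layer, and reads that layer out linearly. Weights need not be shared between patches. Its \emph{size} is the largest of $M$, the numbers $|b_j|$ and the values $|h_{j\cC}|$. Let $\mathsf S_\varepsilon(f)$ be the least size of a network with $\|f-g\|\le\varepsilon$. The sign of such a network misclassifies at most a fraction $\varepsilon^2$ of the images.

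\begin{thm}\label{thm:image}
Let $G$ have degree at most $\Delta$, and let $f:\{0,1\}^V\to\{-1,1\}$. For $\varepsilon\ge0$ and $0<\delta\le1$,
\[
\gamma_{\varepsilon+\delta}(f)\le C\log\frac{N\,\mathsf S_\varepsilon(f)}\delta,\qquad
\log\mathsf S_{\varepsilon+\delta}(f)\le C\Big(\gamma_\varepsilon(f)+\log\frac2\delta\Big)\log N .
\]
Consequently, for a family of classifiers on graphs of bounded degree, with uniformly distributed inputs, the following are equivalent.
\begin{enumerate}
\item[(a)] For every fixed $\varepsilon>0$, the classifiers are approximated within $\varepsilon$ by shallow local networks of size $2^{\mathrm{polylog}N}$.
\item[(b)] For every fixed $\varepsilon>0$, they obey the conditional area law \eqref{eq:law} with $\gamma_\varepsilon=\mathrm{polylog}N$.
\end{enumerate}
\end{thm}

\begin{proof}
Take a network of size $\mathsf S$, and round all values $h_{j\cC}$ to multiples of $\delta/(2^\Delta N\mathsf S^2)$. The output changes by at most $\delta$ everywhere. On a slice of a separation, the input of each neuron is a function of $x_A$ plus a function of $x_B$. The first takes at most $(N\mathsf S/\delta)^C$ values, and this bounds the rank of the neuron. Summing over the neurons proves the first inequality.

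For the second, apply Theorem~\ref{thm:main} with $D=0$ and $\delta/2$ in place of $\delta$. Choose $\Lambda\ge\max(1,\sum_j|c_j|)$ within the bound of that theorem. Taking the real part of the approximation does not increase the error. Each term becomes $|c_j|\cos(t_j(x)+\arg c_j)$, where $t_j$ is a sum of clique functions with values in $[-\pi,\pi]$. Thus $|t_j|\le CN$.

Replace each cosine by its piecewise linear interpolation with mesh $\delta/(2\Lambda)$. The total error is at most $\delta/2$. Each term needs at most $CN\Lambda/\delta$ ReLU neurons, with output weights at most $2\Lambda$ and biases at most $CN$. The biases can be absorbed into one single-pixel feature. This proves the second inequality, and the equivalence follows by taking $\delta=\varepsilon$.
\end{proof}

The classifier in this theorem need not have any short description to begin with. In particular, a classifier computed by a network of any depth can be approximated by a shallow local network of quasi-polynomial size as soon as it satisfies (b).

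\section{Conclusion and discussion}
\label{sec:end}

For functions with bounded amplitudes on graphs of bounded degree, we have shown that conditional entanglement determines the logarithm of the width of a shallow local network, up to a factor $O(\log N)$ and a small change of the error. This gives a valid form of the proposal in Refs.~\cite{Zhang,Jia} that entanglement measures the difficulty of approximation. The relevant quantity is the additive constant in the area law after conditioning. The proof uses it only on average over the random separations of Lemma~\ref{lem:phases}.

At fixed error, our width is polynomial when $\gamma$ and $D$ are bounded, and quasi-polynomial when they are polylogarithmic. Example~\ref{ex:det} shows that the factor $\log N$ is needed for the sum of the coefficients. We do not know whether it is needed for the number of terms when the coefficients are unrestricted. The proof is also an existence argument and gives no training algorithm.

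The bound on the amplitudes is a real restriction. It covers all sign structures and all classifiers under the uniform distribution, but Theorem~\ref{thm:main} says nothing when $D$ is extensive, as it is for the toric code. Example~\ref{ex:frozen} rules out an unrestricted converse. A natural next step is to replace the uniform distribution by a rapidly mixing Markov field, which would bring in correlated images. Another is to find the corresponding characterization for local deep Boltzmann machines, whose hidden neurons can carry entanglement across a measured region.

\end{document}
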